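# Alternating Path and Coupling Optimization Converges Linearly to the Least Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric Density Path Optimization (PDPO) computes action-minimizing paths between probability densities by alternating two steps. One improves the particle trajectories with their endpoints fixed. The other changes the endpoints with the middle of every trajectory fixed. We study the nonparametric form of this scheme on the torus of any dimension. We prove that it converges linearly to the global minimum whenever the action contains a Fisher information term and the remaining potential is smooth and convex in the density. This covers arbitrary smooth obstacles. The contraction factor depends neither on the boundary densities nor on the initialization. Without the Fisher term, the scheme can be trapped forever. The proof uses no regularity theory for the fixed-coupling problem. It combines the sharp constant in the matrix Harnack inequality with a Lipschitz estimate for generalized incompressible flows.

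## 1 Introduction

A basic task in stochastic control, mean-field games and generative modeling is to move a density $\rho_0$ to a density $\rho_1$ with least action:
$$
\inf_{\rho,v}\int_0^1\Big[\int\tfrac12|v|^2\rho_t+\frac{\sigma^4}{8}\int|\nabla\log\rho_t|^2\rho_t+F(\rho_t)\Big]dt,\qquad \partial_t\rho+\nabla\cdot(\rho v)=0. \tag{1}
$$
Here $F$ models obstacles and interactions. The Fisher information term makes (1) equivalent to a stochastic control problem with noise level $\sigma$ [8].

Gutierrez Hernandez, Chen and Zhou [10] rewrite (1) as an outer minimization over couplings of $\rho_0$ and $\rho_1$, and an inner minimization over trajectories that realize a given coupling. Their method, PDPO, alternates between the two levels. They argue that each step reaches a local minimum, and leave unproved that the alternation finds the least action.

This is not a consequence of convexity. If two streams cross in the middle of the time interval, neither step can exchange their futures at the crossing. Moreover, the Fisher term sees only one-time marginals, so it does not make the action strictly convex in the joint law of the trajectories.

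Earlier guarantees for related schemes are of two kinds.

- **Schemes that use the entropy of a joint law.** Entropic domain decomposition converges linearly [5]. So does iterative Markovian fitting, under structural assumptions such as log-concavity [9]. For generalized Schrödinger bridge matching, [16] proves monotone descent and that the optimum is a fixed point.
- **Schemes that rearrange deterministic trajectories.** Rectified flow can have nonoptimal fixed points even with gradient velocities [12]. Limit points of a minibatch variant are studied in [7].

PDPO is of the second kind. We know of no earlier proof that it converges globally, with or without a rate.

**Contributions.** (1) For $\sigma>0$, we prove that after a coupling step, the next path step removes a fixed fraction of the entire optimality gap. (2) We deduce global linear convergence of the action, the densities and the velocities, for all boundary densities of finite entropy. (3) We show that convergence to the minimum fails for $\sigma=0$.

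## 2 Background

### 2.1 Paths and the coupling cost

We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$, and put $\nu=\sigma^2/2$. Write $\mathrm{Ent}(\rho)=\int\rho\log\rho$ and $I(\rho)=4\int|\nabla\sqrt\rho|^2$. Their relative versions are $\mathrm{KL}(\cdot|\cdot)$ and $I(\cdot|\cdot)$. The $L^2$ norm of a random variable is $\|\cdot\|$, and Lebesgue norms on $\mathbb T$ are $\|\cdot\|_p$. For measures, $\|\cdot\|_1$ is the total variation norm.

A **path** is a random curve $X\in H^1([0,1];\mathbb T)$, with marginals $\rho^X_t$. Its action on $[a,b]$ is
$$
\mathcal A_{[a,b]}(X)=\int_a^b\Big[\tfrac12\|\dot X_t\|^2+\tfrac{\nu^2}{2}I(\rho_t^X)+F(\rho_t^X)\Big]dt,\qquad \mathcal A=\mathcal A_{[0,1]}.
$$
A path is **admissible** if it has finite action and joins $\rho_0$ to $\rho_1$. Such paths exist exactly when both densities have finite entropy. The least action $\mathcal A_*$ equals the value of (1), by Jensen's inequality and fact (S) below. The **coupling** of $X$ is the law $\pi$ of $(X_0,X_1)$. Its **cost** $c(\pi)$ is the least action of a path with that coupling.

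**Assumption (A).** $F$ is weakly continuous. There is a function $U[\rho](x)$, jointly continuous in $(\rho,x)$, with $\sup_\rho\|U[\rho]\|_{C^k}<\infty$ for every $k$, such that
$$
\Big|F(\mu)-F(\rho)-\int U[\rho]\,d(\mu-\rho)\Big|\le M\|\mu-\rho\|_1^2 .
$$

For example, $F(\rho)=\int V\,d\rho+\iint W(x-y)\,d\rho\,d\rho$ satisfies (A) if $V$ and $W$ are smooth. It is convex if $W$ is positive definite, whatever the obstacle $V$.

Given $X$, we write $\mathcal A^U$ for the action in which $F(\mu)$ is replaced at time $t$ by $\int U_t\,d\mu$, where $U_t=U[\rho_t^X]$. It is convex in the law of the path.

### 2.2 Standard tools

We use the periodic forms of the following facts.

- **(S) Superposition** [2, Thm. 8.2.1], [20, Thm. 2.5]. Let $\mu_t$ be a weakly continuous probability solution of a continuity equation, or of a Fokker–Planck equation with constant diffusion, whose drift is in $L^2(d\mu_t\,dt)$. Then $\mu_t$ is the family of marginals of a random solution of the corresponding ODE or SDE. By conditioning, an ODE solution can be attached at one time to any random point with the correct law. We enlarge probability spaces as needed.
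- **(C) Chain rule** [2, Ch. 10]. Along a path of finite action, $\mathrm{Ent}(\rho_t^X)$ is absolutely continuous on the closed time interval, with derivative $\mathbb E[\dot X_t\cdot\nabla\log\rho_t^X(X_t)]$.
- **(G) Girsanov bound** [14]. Adding an adapted drift $c$ to $dZ=b(u,Z)du+\sqrt{2\nu}\,dB$, with $b$ Lipschitz in space, gives a law whose entropy relative to the original one is at most $\frac1{4\nu}\mathbb E\int|c|^2du$.
- **(B) Schrödinger system** [4]. For a positive continuous kernel $k$ and probability measures $\mu,\mu'$, there are positive continuous $a,b$ such that $a(x)k(x,y)b(y)\mu(dx)\mu'(dy)$ has marginals $\mu,\mu'$.
- **(L) Loeper's inequality** [17]. Probability densities $q,q'\le\Lambda$ satisfy $\|\nabla\Delta^{-1}(q-q')\|_2\le\sqrt\Lambda\,W_2(q,q')$.

## 3 Convergence of the Alternating Scheme

### 3.1 Optimization framework

In PDPO, the boundary parameters act on the spline only near $t=0$ and $t=1$. We model this by two windows of length $h\in(0,1/2)$, and remove the restriction to a parametric family.

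**Step 1: Initialization.** Choose any admissible path $X^{(0)}$.

**Step 2: Path optimization.** Replace the current path by a minimizer of $\mathcal A$ with the same coupling.

**Step 3: Coupling optimization.** Keep the trajectories on $[h,1-h]$. On each of $[0,h]$ and $[1-h,1]$, attach a path that minimizes the action on that window, given the marginals at its two ends.

The minimizers exist by the direct method. Let $X^{(n)}$ be the result of $n$ repetitions of Steps 2 and 3.

**Definition 1.** An admissible path is **end-optimal** if Step 3 cannot lower its action.

### 3.2 Main results

**Theorem 1.** *Let $\sigma>0$ and assume (A). There is $C_*\ge1$, depending only on $d,\sigma,h$ and the bounds in (A), such that every end-optimal path $X$ with coupling $\pi$ satisfies*
$$
\mathcal A^U(X)-\inf_{Y\text{ admissible}}\mathcal A^U(Y)\le C_*\big(\mathcal A(X)-c(\pi)\big). \tag{2}
$$
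*If $F$ is convex, then*
$$
\mathcal A(X)-\mathcal A_*\le C_*\big(\mathcal A(X)-c(\pi)\big). \tag{3}
$$

For convex $F$, a path that neither step can improve is therefore a global minimizer. For nonconvex $F$, the left side of (2) measures the failure of the mean-field equilibrium condition, and (2) shows that it is summable along the iterates.

**Theorem 2.** *Let $\sigma>0$, and let $F$ be convex and satisfy (A). For all boundary densities of finite entropy, every admissible $X^{(0)}$ and every $n\ge1$,*
$$
\mathcal A(X^{(n)})-\mathcal A_*\le\big(1-1/C_*\big)^{n-1}\big(\mathcal A(X^{(0)})-\mathcal A_*\big).
$$
*If $(\rho^*,v^*)$ solves (1), the same bound holds for*
$$
\sigma^2\sup_t\mathrm{KL}\big(\rho^{X^{(n)}}_t\big|\rho_t^*\big)\qquad\text{and}\qquad\tfrac12\int_0^1\|\dot X^{(n)}_t-v_t^*(X_t^{(n)})\|^2dt .
$$

If Step 2 achieves only a fraction $\lambda$ of its possible decrease, the theorem holds with factor $1-\lambda/C_*$. Both theorems are proved in Appendix E.

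### 3.3 Why the scheme converges

Optimality on $[0,h]$ lets us write $\mathcal A^U$ as a constant plus the energy of a *defect* that vanishes on $[0,h]$. We must bound the later defect by the gain available to Step 2.

Suppose the defect first becomes significant in an interval of length $\tau$, with energy $G$. We remove it for a small fraction of the particles. Traced backward in time, those particles miss their old trajectories by about $\sqrt{\tau G}$. They must be steered back to restore the coupling.

At backward time $u$, the matrix Harnack inequality of Li–Yau and Hamilton [15, 11] bounds the rate of separation by $1/(2u)+O(1)$. The constant $1/2$ is exactly what is needed. Steering on all scales between $\tau$ and $1$ then costs only $O(G/\log(1/\tau))$, which is less than the gain.

The remaining errors must be repaired at quadratic cost. For this we prove the following in Appendix C.

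**Theorem 3.** *Let $P,P'$ be uniformly distributed on $\mathbb T$, with any joint law. There is a path $\zeta$ from $P$ to $P'$, uniform at every time, with $\int_0^1\|\dot\zeta_t\|^2dt\le C_d\|P-P'\|^2$.*

Such paths are Brenier's generalized incompressible flows [6]. Hölder versions of this estimate are due to Shnirelman [19] and Baradat [3], and the device of spreading trajectories at random comes from [6, 19]. We use Theorem 3 as a tool and make no claim of priority for it.

## 4 A Trap in the Deterministic Problem

The Fisher term cannot be dropped. The following example is similar in spirit to the disconnected-support examples for rectified flow in [12].

**Proposition 4.** *Let $\sigma=0$ and $F=0$. For every $d$ and $h<1/2$, there are bounded densities $\rho_0=\rho_1$ and an initialization with $\inf_n\mathcal A(X^{(n)})>0=\mathcal A_*$.*

*Proof.* Put $a=1/16$ and $r=(1-2h)a/4$. Let $\rho_0=\rho_1$ be uniform on the two balls $B(\pm ae_1,r)$. All distances below are Euclidean. Start from any coupling that sends each ball to the other.

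Step 2 produces straight lines. At time $h$, the particles from $B(\pm ae_1,r)$ lie in $B(\pm(1-2h)ae_1,r)$. Step 3 chooses an optimal transport plan between $\rho_0$ and $\rho_h$.

Suppose this plan moved mass between the two sides. By mass balance, its support would contain pairs $(x,y)$ and $(x',y')$ crossing in opposite directions. Our choice of $r$ then gives $(x-x')\cdot(y-y')<0$, contradicting monotonicity. The same holds on $[1-h,1]$. Hence every iterate exchanges the balls and has action at least $2(a-r)^2$. ∎

## 5 Computational complexity and limitations

Theorem 2 gives accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ alternations. The constant $C_*$ from our proof is extremely large and depends on the dimension. It does not predict practical iteration counts.

The theorem concerns the scheme of Section 3.1. That scheme imposes the boundary laws exactly, solves Step 3 exactly, and lets trajectories cross or split. We do not analyze finite networks, gradient steps, or the flow-matching penalty used in [10]. We also do not treat $\mathbb R^d$ or unmollified local energies such as $\int\rho\log\rho$.

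## 6 Conclusions

For convex potentials, any positive amount of Fisher information removes all nonoptimal fixed points of the path–coupling alternation and makes it converge linearly. Changing the coupling in two arbitrarily short time windows is enough, and the rate is uniform over the boundary data.

## References

1. J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.
2. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
3. A. Baradat. Continuous dependence of the pressure field with respect to endpoints for ideal incompressible fluids. *Calc. Var. PDE*, 2019.
4. A. Beurling. An automorphism of product measures. *Ann. of Math.*, 1960.
5. M. Bonafini, B. Schmitzer. Domain decomposition for entropy regularized optimal transport. *Numer. Math.*, 2021.
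6. Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.*, 1989.
7. A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
8. Y. Chen, T. Georgiou, M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.*, 2016.
9. M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for iterative Markovian fitting. arXiv preprint, 2025.
10. S. Gutierrez Hernandez, P. Chen, H. Zhou. PDPO: Parametric Density Path Optimization. *NeurIPS*, 2025. arXiv:2505.18473.
11. R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1993.
12. J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. arXiv preprint, 2025.
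13. R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
14. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.
15. P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.
16. G.-H. Liu et al. Generalized Schrödinger bridge matching. *ICLR*, 2024.
17. G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 2006.
18. J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 1965.
19. A. Shnirelman. Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.*, 1994.
20. D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.

## A The defect of a path

Fix an admissible path $X$ with marginals $\rho_t$, and put $U_t=U[\rho_t]$. Outside Appendix C, constants $C$ depend only on the data listed in Theorem 1. This appendix puts the standard stochastic control identities [8] in the form we need.

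Let $k(t,x;s,y)$ be the fundamental solution of $\partial_sf=\nu\Delta f-\frac{U_s}{2\nu}f$. The Feynman–Kac formula gives, with Euclidean norms,
$$
k(t,x;s,y)=\sum_{n\in\mathbb Z^d}\big(4\pi\nu(s-t)\big)^{-d/2}\exp\Big(-\frac{|x-y-n|^2}{4\nu(s-t)}-R_{t,s}(x,y+n)\Big).
$$
Here $e^{-R_{t,s}(x,y)}$ is the mean of $\exp(-\frac1{2\nu}\int_t^sU)$ along a Brownian bridge from $x$ to $y$. The bridge is affine in its endpoints, so $R_{t,s}$ and all its spatial derivatives are uniformly bounded. This has two consequences.

- **(K1)** If $s-t$ is bounded below, then $\log k$ and all its spatial derivatives are bounded.
- **(K2)** $\nu D_x^2\log k\ge-\big(\frac1{2(s-t)}+C\big)\mathrm{Id}$. By Hölder's inequality, lower bounds on the Hessian of the logarithm survive positive sums and integrals.

Given a nonzero $f_0\ge0$ in $L^1$, define
$$
f_t=\int f_0(x)k(0,x;t,\cdot)\,dx,\qquad\beta_t=2\nu\nabla\log f_t,\qquad\mathcal S_t(\mu)=\nu\,\mathrm{Ent}(\mu)-2\nu\int\log f_t\,d\mu .
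$$
The **defect** of a finite-action path $Y$ and its energy are
$$
e^Y_t=\dot Y_t+\beta_t(Y_t)-\nu\nabla\log\rho^Y_t(Y_t),\qquad\mathcal D_{[a,b]}(Y)=\tfrac12\int_a^b\|e^Y_t\|^2dt .
$$
Expand the square, integrate $\beta\cdot\nabla\rho^Y$ by parts, and use (C) together with $\frac12|\beta|^2+\nu\nabla\cdot\beta=2\nu\,\partial_t\log f+U$. For $0<a<b\le1$, this gives
$$
\mathcal A^U_{[a,b]}(Y)=\mathcal D_{[a,b]}(Y)+\mathcal S_b(\rho_b^Y)-\mathcal S_a(\rho^Y_a). \tag{4}
$$
It also holds for $a=0$ when $f_0$ is smooth and positive.

**Zero-defect continuation.** For $0<t<s\le1$, put
$$
g^s_t(x)=\int\frac{k(t,x;s,y)}{f_s(y)}\rho_s(dy),\qquad\rho^s_t=f_tg^s_t,\qquad v^s_t=\nu\nabla\log\rho^s_t-\beta_t=\nu\nabla\log\frac{g^s_t}{f_t}. \tag{5}
$$
The $\rho^s_t$ are probability densities that tend to $\rho_s$ as $t\uparrow s$. They solve the linear equation
$$
\partial_t\mu+\nabla\cdot(\nu\nabla\mu-\beta\mu)=0, \tag{6}
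$$
which is the continuity equation with velocity $v^s$.

For $t$ near $s$, the kernel $f_t(x)k/f_s(y)$ has integral one in $x$ and bounded integral in $y$. By Jensen's inequality, $\mathrm{Ent}(\rho^s_t)$ stays bounded. Since $\frac d{dt}\mathrm{Ent}(\rho^s_t)=\nu I(\rho^s_t)+\int\nabla\cdot\beta\,d\rho^s_t$, the Fisher information is integrable up to $s$.

Thus (S) gives a curve $X^s$ that equals $X$ on $[s,1]$ and follows $v^s$ before time $s$, with marginals $\rho^s_t$. It has finite action away from time $0$, and zero defect before time $s$. We set $\rho^s_t=\rho_t$ for $t\ge s$.

**Lemma 1.** *Suppose $X$ minimizes $\mathcal A_{[0,h]}$ given its marginals at $0$ and $h$. Here any $h\in(0,1]$ is allowed. Then $f_0$ can be chosen so that $e^X=0$ on $[0,h]$ and, for all admissible $Y$ and $t\in(0,1]$,*
$$
\mathcal A^U_{[0,t]}(Y)\ge\mathcal D_{[0,t]}(Y)+\mathcal S_t(\rho^Y_t)-\mathcal S_0(\rho_0), \tag{7}
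$$
*with equality for $Y=X$.*

*Proof.* Apply (B) to $k(0,\cdot;h,\cdot)$, $\rho_0$ and $\rho_h$, and take $f_0=a\rho_0$. Then $f_0g^h_0=\rho_0$, and $\mathcal S_0(\rho_0)$ is finite.

Mollify $f_0+1/n$ finely enough to obtain smooth positive $f_0^n\to f_0$ in $L^1$ with $\liminf\int\log f_0^n\,d\rho_0\ge\int\log f_0\,d\rho_0$. At each positive time, $f^n\to f$ in $C^1$. Applying (4) to $f^n$ and using Fatou's lemma gives (7).

The curve $\rho^h$ joins $\rho_0$ to $\rho_h$. Exchanging the roles of $f$ and $g^h$ in the argument above shows that it has finite action near $0$ as well. By (C), as $t\downarrow0$,
$$
\mathcal S_t(\rho^h_t)=2\nu\int\log g^h_t\,d\rho^h_t-\nu\,\mathrm{Ent}(\rho^h_t)\longrightarrow\mathcal S_0(\rho_0).
$$
Hence $\mathcal A^U_{[0,h]}(X^h)=\mathcal S_h(\rho_h)-\mathcal S_0(\rho_0)$.

Now follow $X^h$ with probability $\epsilon$, and $X$ otherwise. By (A) and convexity of $\mathcal A^U$, this changes the action on $[0,h]$ by at most
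$$
\epsilon\big(\mathcal A^U_{[0,h]}(X^h)-\mathcal A^U_{[0,h]}(X)\big)+4M\epsilon^2 .
$$
Minimality gives $\mathcal A^U_{[0,h]}(X)\le\mathcal A^U_{[0,h]}(X^h)$. So (7) forces $\mathcal D_{[0,h]}(X)=0$ and equality at $t=h$. Equality at other times follows from (4). ∎

## B Stability of the zero-defect continuation

From now on, $X$ is end-optimal and $f$ is given by Lemma 1. Write
$$
e=e^X,\qquad G(s)=\mathcal D_{[0,s]}(X),\qquad H(T)=\int_0^TG(s)\,ds=\tfrac12\int_0^T(T-t)\|e_t\|^2dt .
$$
By (K1) and (K2), there is $L$, depending only on the data, such that
$$
|D\beta_t|\le L,\qquad Dv^s_t\ge-\Big(\frac1{2(s-t)}+L\Big)\mathrm{Id}\qquad(h/8\le t<s). \tag{8}
$$
Put $R_0=\min(h/4,1/L)$ and $m(y)=y^{1/4}+y^{-1/4}$. For $s<T$, define
$$
b_T(s)=\int_0^sm\Big(\frac{s-t}{T-s}\Big)\|e_t\|^2dt\ \ge\ G(s).
$$
Since $\int_0^1m(\frac y{1-y})\,dy=\pi/\sqrt2$, Fubini's theorem gives
$$
\int_0^Tb_T(s)\,ds\le5H(T). \tag{9}
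$$

**Lemma 2.** *Let $3h/4\le s<T\le1$. For $0<t<s$ and $0<u\le R_0$,*
$$
\tfrac12\int_t^s\|\dot X-v^s(X)\|^2+\nu\,\mathrm{KL}(\rho_t|\rho^s_t)\le G(s)-G(t), \tag{10}
$$
$$
\|X^s_{s-u}-X_{s-u}\|^2\le500\,u\,b_T(s). \tag{11}
$$

Taking $s=h$ in (10) shows that $\rho=\rho^h$ and $\dot X=v^h(X)$ on $(0,h)$.

*Proof.* Use backward time $u=s-t$. Put $\eta(u)=\|e_{s-u}\|$ and $\alpha(u)=\|\dot X_{s-u}-v^s_{s-u}(X_{s-u})\|$.

*Entropy estimate.* Let $\bar e_t(x)=\mathbb E[e_t\mid X_t=x]$. In backward time, $\rho$ solves the Fokker–Planck equation with diffusivity $\nu$ and drift $\beta-\bar e$. The curve $\rho^s$ solves the one with drift $\beta$. Let $Z$ be the diffusion given by (S) for the first equation.

We use a shifted Girsanov argument, as in [1]. For $R\le R_0$, put
$$
N_u=\int_0^u\bar e(Z),\qquad\tilde Z_u=Z_u+(1-u/R)N_u .
$$
Then $\tilde Z=Z$ at $u=0$ and $u=R$. Because $LR\le1$, the drift of $\tilde Z$ differs from $\beta(\tilde Z)$ by at most $(u/R)|\bar e(Z_u)|+2|N_u|/R$. Cauchy–Schwarz gives $\sup_{u\le R}\|N_u\|^2\le2R\int_0^R(u/R)^{1/2}\eta^2du$. By (G),
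$$
2\nu\,\mathrm{KL}(\rho_{s-R}|\rho^s_{s-R})\le9\int_0^R(u/R)^{1/2}\eta(u)^2du. \tag{12}
$$

*Velocity estimate.* We have $e=\dot X-v^s(X)-\nu\nabla\log(\rho/\rho^s)(X)$. By (C) and the continuity equation for $\rho^s$,
$$
\frac d{dt}\mathrm{KL}(\rho_t|\rho^s_t)=\mathbb E\big[(\dot X-v^s(X))\cdot\nabla\log(\rho/\rho^s)(X)\big].
$$
Therefore
$$
\|e_t\|^2=\|\dot X-v^s(X)\|^2+\nu^2I(\rho_t|\rho^s_t)-2\nu\frac d{dt}\mathrm{KL}(\rho_t|\rho^s_t).
$$
By (12), the relative entropy tends to zero as $t\uparrow s$. Integrating proves (10). For $R\le R_0$, it also gives
$$
\int_0^R\alpha^2\le\int_0^R\eta^2,\qquad\int_R^{R_0}\alpha^2\le\int_R^{R_0}\eta^2+9\int_0^R(u/R)^{1/2}\eta^2 .
$$
Set $\alpha=\eta=0$ beyond $R_0$. Integrate the first inequality against $\frac14R^{-5/4}dR$ and the second against $\frac14R^{-3/4}dR$. For both signs, we obtain $\int u^{\pm1/4}\alpha^2\le10\int u^{\pm1/4}\eta^2$. Since $\int_0^\infty\frac{dy}{y\,m(y)}=2\pi$, Cauchy–Schwarz yields
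$$
\Big(\int_0^{R_0}u^{-1/2}\alpha\,du\Big)^2\le2\pi\int_0^{R_0} m\Big(\frac u{T-s}\Big)\alpha^2du\le20\pi\,b_T(s). \tag{13}
$$

*Trajectory estimate.* Lift $X^s$ and $X$ to $\mathbb R^d$ from their common position at time $s$, and let $w(u)=X^s_{s-u}-X_{s-u}$. By (8),
$$
\frac d{du}|w|\le\Big(\frac1{2u}+L\Big)|w|+|\dot X-v^s(X)| .
$$
Both curves are in $H^1$, so $u^{-1/2}|w(u)|\to0$ almost surely as $u\downarrow0$. Gronwall's and Minkowski's inequalities give
$$
\|w(u)\|\le\exp(LR_0)\sqrt u\int_0^{R_0}y^{-1/2}\alpha(y)\,dy .
$$
Now (13) proves (11). ∎

## C Rearrangements at quadratic cost

We first perturb a family of trajectories so that it has bounded density. The **flux** of a path $\zeta$ is the vector measure $j_t=\mathbb E[\dot\zeta_t\,\delta_{\zeta_t}]$.

**Lemma 3.** *Let $\Lambda\ge1$ and $0<\delta\le1/\Lambda$. There is $K=K(d,\Lambda,\delta)\ge1$ with the following property. Suppose $\zeta_0,\zeta_1$ have densities at most $\Lambda$, and $|\dot\zeta_t|\le r$ on $[0,1]$ for a random variable $r\le\Lambda$. Then there are an event $A$ and a random vector $\xi$, with $\|r1_{A^c}\|\le\delta\|r\|$ and $|\xi|\le1$, such that the path*
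$$
\zeta'_t=\zeta_t+\delta r\,t(1-t)\xi\ \text{ on }A,\qquad\zeta'_t=\zeta_1\ \text{ on }A^c
$$
*has densities $q_t$ and flux $j_t$ satisfying*
$$
q_t\le K,\qquad\|j_t\|_2^2\le4K\|r\|^2,\qquad\mathrm{Lip}(j_t)\le\frac K{t(1-t)} .
$$

*Proof.* Take $\xi$ independent of everything else, with a smooth density $\varphi$ supported in the unit ball. For $i\in\mathbb Z$, let $A_i=\{2^{-i}<r\le2^{1-i}\}$. Let $p_i\le\Lambda$ be the density of $\mathbb P(A_i,\ \zeta_0\in\cdot)$.

With $\mathcal M$ the Hardy–Littlewood maximal operator on periodic functions, define $S=\sum_{i\le l}\mathcal Mp_i(\zeta_0)$ on $A_l$. Put $a_i=2^{-i}\mathbb P(A_i)^{1/2}$. The $L^2$ maximal inequality gives
$$
\mathbb E[r^2S]\le C_d\sum_{i\le l}4^{-l}\|p_i\|_2\|p_l\|_2\le C_d\Lambda\sum_{i\le l}2^{i-l}a_ia_l\le C_d\Lambda\|r\|^2 .
$$
Define $S'$ in the same way from $\zeta_1$. Let $A=\{r>0,\ S+S'\le K_0\}$, with $K_0=2C_d\Lambda/\delta^2$. Markov's inequality gives $\|r1_{A^c}\|\le\delta\|r\|$.

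Write $a=\delta r\,t(1-t)$ and
$$
N_t(y)=\mathbb E\big[1_A\,a^{-d}\,1_{\{|y-\zeta_t|\le a\}}\big].
$$
Suppose $t\le1/2$. An outcome in $A_i$ that contributes to $N_t(y)$ has $|y-\zeta_0|\le4t2^{-i}$ and $a\ge\delta t2^{-i-1}$. So the contribution of $A_i$ is at most $C_d\delta^{-d}$ times the mean of $p_i$ over $B(y,4t2^{-i})$.

If $A_l$ contributes, choose a contributing outcome in $A\cap A_l$, and let $x$ be its starting point. For all $i\le l$, we have $B(y,4t2^{-i})\subset B(x,8t2^{-i})$. The classes $i\le l$ therefore contribute at most
$$
C_d\delta^{-d}\sum_{i\le l}\mathcal Mp_i(x)\le C_d\delta^{-d}K_0 .
$$
Taking the supremum over contributing $l$ bounds $N_t$. For $t\ge1/2$, use $S'$ instead.

It follows that $q_t\le\Lambda+\|\varphi\|_\infty N_t\le K$. The $L^2$ bound on $j_t$ follows from Cauchy–Schwarz and $|\dot\zeta'|\le2r$. Finally, with $z=(y-\zeta_t)/a$,
$$
j_t(y)=\mathbb E\big[1_A\big(\dot\zeta_t+\delta r(1-2t)z\big)a^{-d}\varphi(z)\big].
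$$
Differentiating gives $|\nabla j_t|\le C_dN_t/(\delta t(1-t))$. Enlarging $K$ completes the proof. ∎

*Proof of Theorem 3.* Put $r=|P-P'|$ and $D=\|r\|$. We first find a path with uniform marginals that ends at $P'$ and starts closer to $P$ by a fixed factor.

Apply Lemma 3, with $\Lambda=\sqrt d$, to a shortest geodesic from $P$ to $P'$. Then $q_1=1$, $q_0\le2$ and $\|\zeta_0'-P\|\le\delta D$. Put
$$
J=\int_0^1j_t\,dt,\qquad J_1=\nabla\Delta^{-1}(q_0-1).
$$
The field $J-J_1$ is divergence free, and (L) gives $\|J_1\|_2\le\sqrt2\,\delta D$.

Let $\epsilon K\le1/2$. The density $(1-\epsilon q_t)/(1-\epsilon)$ is at most $2$ and solves the continuity equation with velocity
$$
\epsilon\,\frac{J-J_1-j_t}{1-\epsilon q_t}.
$$
Let $\zeta''$ be the path given by (S), attached at $\zeta''_1=P'$. With an absolute constant $C$,
$$
\|\dot\zeta''_t\|\le C\epsilon\sqrt K\,D,\qquad\|\dot\zeta''_t-\epsilon(J-j_t)(\zeta''_t)\|\le C\epsilon(\delta+\epsilon K^{3/2})D .
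$$

For $0<\theta<1/2$, put $\tilde j_t=j_t1_{[\theta,1-\theta]}(t)$ and $\tilde J=\int_0^1\tilde j_t\,dt$. Replacing $J-j_t$ by $\tilde J-\tilde j_t$ changes $\int_0^1(J-j_t)(\zeta''_t)\,dt$ by at most $C\theta\sqrt KD$ in $L^2$. The field $\tilde J-\tilde j_t$ is $CK/\theta$-Lipschitz, and its time integral vanishes at every point. Comparing its values at $\zeta_t''$ and $P'$ gives
$$
\|\zeta''_0-P'\|\le C\epsilon D\big(\delta+\theta\sqrt K+\epsilon K^{3/2}/\theta\big).
$$
Choose $\delta\le1/2$, then $\theta$, then $\epsilon$, depending only on $d$, so that the right side is at most $\epsilon D/8$.

Follow $\zeta'$ with probability $\epsilon$, and $\zeta''$ otherwise. The resulting path has uniform marginals and ends at $P'$. Its energy is at most $C_dD^2$. Its starting point $P''$ satisfies
$$
\|P''-P\|^2\le\epsilon\delta^2D^2+(1-\epsilon)(1+\epsilon/8)^2D^2\le\lambda^2D^2,\qquad\lambda^2=1-\epsilon/2 .
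$$

Repeat with $P''$ in place of $P'$. Concatenate the paths backward in time, giving the $n$th one duration $(1-\lambda)\lambda^n$, for $n\ge0$. The total energy is at most $C_dD^2/(1-\lambda)^2$. The concatenation therefore has an almost sure limit at time $0$, and this limit is $P$. ∎

## D Propagation of the defect bound

Let $\Gamma=\mathcal A(X)-c(\pi)$ be the gain available to the path step. Fix $\ell=3\cdot10^6$ and $\tau=R_0\exp(-\ell)$.

We use the following coordinates. Suppose $(\mu,v)$ solves the continuity equation on an interval, and $\log\mu$ and $v$ are bounded with all their spatial derivatives. Compose the flow of $v$ with a Moser map [18]. This gives **label maps** $\Phi_t$ that push Lebesgue measure to $\mu_t$ and are bounded in $C^2$, as are their inverses. A path $Z_t=\Phi_t(\zeta_t)$ satisfies
$$
\dot Z_t-v_t(Z_t)=D\Phi_t(\zeta_t)\dot\zeta_t. \tag{14}
$$
If $v=\nu\nabla\log\mu-\beta$ and $\zeta$ has uniform marginals, then (14) is exactly the defect of $Z$.

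**Lemma 4.** *For $h\le T\le1-\tau$, we have $H(T+\tau)\le C\big(H(T)+\Gamma\big)$.*

*Proof.* We may assume $H(T+\tau)>2H(T)$. We construct a path $Y$ with $(Y_0,Y_1)=(X_0,X_1)$, working backward from time $1$.

**(i) Two restart times.** By (9),
$$
\int_T^{T+\tau}\Big(G-\frac{b_{T+\tau}}{20}\Big)ds\ge\frac{H(T+\tau)}4 .
$$
So some $s\in(T,T+\tau)$ satisfies
$$
b_{T+\tau}(s)\le20G(s),\qquad H(T+\tau)\le4\tau G(s). \tag{15}
$$
Again by (9), some $s'\in(T-\tau,T)$ satisfies
$$
G(s')\le b':=b_T(s')\le5H(T)/\tau. \tag{16}
$$

Put $t_1=s'-\tau$ and $t_0=s'-R_0\ge h/2$. Let $r=|X^s_{t_1}-X^{s'}_{t_1}|$. Since $s-t_1\le3\tau$, estimate (11) gives
$$
\|r\|^2\le6\cdot10^4\,\tau\,(G(s)+b'). \tag{17}
$$

The construction has two small parameters, $\delta$ and $\epsilon$. Part (iv) provides $K=K(\delta)\ge1$, and we require $\epsilon K\le1/2$. Until the last paragraph, constants $C$ do not depend on $\delta$ or $\epsilon$. Put
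$$
\mathcal E^2=b'+(\epsilon\delta^2+K\epsilon^2)G(s).
$$

**(ii) Removing the defect.** Toss an independent coin that shows heads with probability $\epsilon$. On $[t_1,1]$, set $Y=X^s$ on heads and $Y=X^{s'}$ on tails. By (4), $\mathcal D_{[t_1,1]}$ is convex on laws with a given final marginal. Hence
$$
\mathcal D_{[t_1,1]}(Y)\le G(1)-\epsilon G(s). \tag{18}
$$

Define $\tilde\rho=\epsilon\rho^s+(1-\epsilon)\rho^{s'}$ and $\tilde v=\nu\nabla\log\tilde\rho-\beta$. Before time $s'$, the curve $\tilde\rho$ solves (6). By (K2), $\tilde v$ satisfies (8) with $s'$ in place of $s$. By (K1), on $[h/8,t_1]$ the logarithms of $\rho^s,\rho^{s'},\tilde\rho$ are bounded with all their spatial derivatives. Estimate (10) and Pinsker's inequality give
$$
\|\tilde\rho_t-\rho_t\|_1\le C\mathcal E\qquad(0<t\le1). \tag{19}
$$

For $t\in[h/8,t_1]$, the difference $\rho^s_t-\rho^{s'}_t$ is obtained from $\rho^s_{s'}-\rho_{s'}$ through a smooth kernel. Its $C^1$ norm is thus at most $C\sqrt{G(s)}$. Consequently $\|\tilde v_t-v^{s'}_t\|_\infty\le C\epsilon\sqrt{G(s)}$.

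Let $\Xi$ be the integral curve of $\tilde v$ with $\Xi_{t_1}=X^{s'}_{t_1}$. Applying (10) and (11) with restart time $s'$, and then Gronwall's inequality, gives
$$
\|\Xi_t-X_t\|\le C\mathcal E\qquad(h/8\le t\le t_1). \tag{20}
$$

**(iii) Steering on all scales.** Write $u=s'-t\in[\tau,R_0]$ and
$$
\kappa(u)=\frac{3r}{\ell\sqrt{\tau u}} .
$$
Let $w(\tau)$ be a shortest vector from $X^{s'}_{t_1}$ to $X^s_{t_1}$. Solve
$$
\frac{dw}{du}=-\big(\tilde v(\Xi+w)-\tilde v(\Xi)\big)-\kappa(u)\frac w{|w|}
$$
until $w$ reaches zero, and keep $w=0$ afterwards. While $w\ne0$, the Harnack bound and $LR_0\le1$ give
$$
\frac d{du}\Big(\exp(-Lu)\,u^{-1/2}|w|\Big)\le-\frac r{\ell\sqrt\tau\,u}.
$$
The differentiated quantity starts at most at $r/\sqrt\tau$, and $\int_\tau^{R_0}du/u=\ell$. Hence $w(R_0)=0$.

The path $Z=\Xi+w$ thus joins $\Xi_{t_0}$ to $X^s_{t_1}$, with $|\dot Z-\tilde v(Z)|\le\kappa$. By (17) and the choice of $\ell$,
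$$
\mathbb E\int_\tau^{R_0}\kappa^2du=\frac{9\|r\|^2}{\tau\ell}\le\frac{G(s)+b'}5. \tag{21}
$$

**(iv) Keeping the marginals equal to $\tilde\rho$.** Let $\Phi_t$ be label maps for $(\tilde\rho,\tilde v)$, and put $\zeta_t=\Phi_t^{-1}(Z_t)$. Then $|\dot\zeta|\le Cr$, and the two endpoint densities are at most $C$. Also $\zeta_{t_0}=\Phi_{t_1}^{-1}(X^{s'}_{t_1})$.

Rescale $[t_0,t_1]$ to unit length and apply Lemma 3, with $Cr$ in place of $r$. This provides $\zeta',q,j$ and $K$. The density $(1-\epsilon q)/(1-\epsilon)$ solves the continuity equation with velocity $-\epsilon j/(1-\epsilon q)$. At time $t_1$, it is the density of $\Phi_{t_1}^{-1}(X^{s'}_{t_1})$. Attach the corresponding path $\zeta''$ to that point. Its energy is at most $CK\epsilon^2\|r\|^2$.

On $[t_0,t_1]$, set $Y=\Phi(\zeta')$ on heads and $Y=\Phi(\zeta'')$ on tails. The labels are uniform, so $Y$ has marginals $\tilde\rho$, and its defect is given by (14). On the event $A$ of Lemma 3,
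$$
|D\Phi(\zeta')\dot\zeta'-D\Phi(\zeta)\dot\zeta|\le C\delta r .
$$
On $A^c$, we have $\dot\zeta'=0$. Thus (17) and (21) give
$$
\mathcal D_{[t_0,t_1]}(Y)\le\epsilon G(s)/5+C\mathcal E^2. \tag{22}
$$
Moreover,
$$
\|Y_{t_0}-\Xi_{t_0}\|^2\le C(\epsilon\delta^2+K\epsilon^2)\|r\|^2\le C\mathcal E^2. \tag{23}
$$

**(v) Returning to $X$.** On $[3h/8,t_0]$, let $Y$ follow $\tilde v$. Its defect vanishes there. By (20), (23) and Gronwall's inequality, $\|Y_{3h/8}-X_{3h/8}\|\le C\mathcal E$.

Before time $h/2$, both $\tilde\rho$ and $\rho$ are obtained from their values at $h/2$ through the same kernel. By (19) and (K1), $\|\tilde\rho_t-\rho_t\|_{C^1}\le C\mathcal E$ on $[h/4,3h/8]$. Let $\chi$ increase linearly from $0$ to $1$ on this interval, and put
$$
\mu=\rho+\chi(\tilde\rho-\rho),\qquad z=-\chi'\,\frac{\nabla\Delta^{-1}(\tilde\rho-\rho)}{\mu}.
$$
Let $Y$ follow the velocity $\nu\nabla\log\mu-\beta+z$. Its marginals are $\mu$, and its defect is $z(Y)$, with $\|z\|_\infty\le C\mathcal E$. This velocity is uniformly within $C\mathcal E$ of $v^h$. Hence $Y_{h/4}$ has law $\rho_{h/4}$, and $\|Y_{h/4}-X_{h/4}\|\le C\mathcal E$.

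On $[h/8,h/4]$, use label maps for $(\rho,v^h)$. The label of $X$ is constant there. Theorem 3 joins it to the label of $Y_{h/4}$ through uniform labels. This defines $Y$ on the interval, with marginals $\rho$ and $Y_{h/8}=X_{h/8}$. Set $Y=X$ on $[0,h/8]$. Altogether,
$$
\mathcal D_{[h/8,t_0]}(Y)\le C\mathcal E^2. \tag{24}
$$

**(vi) Comparison.** The path $Y$ has coupling $\pi$, and $\|\rho^Y_t-\rho_t\|_1\le C\mathcal E$ at all times. By (A), (4), (18), (22) and (24),
$$
-\Gamma\le\mathcal A(Y)-\mathcal A(X)\le\mathcal D_{[h/8,1]}(Y)-G(1)+C\mathcal E^2\le-\tfrac45\epsilon G(s)+C\mathcal E^2 .
$$
Choose $\delta$, and then $\epsilon$, so that $C(\delta^2+K\epsilon)\le3/10$. These choices depend only on the data. We obtain $\epsilon G(s)/2\le\Gamma+Cb'$. The lemma follows from (15) and (16). ∎

## E Proofs of the convergence theorems

*Proof of Theorem 1.* We have $H(h)=0$. Applying Lemma 4 at most $1/\tau$ times gives $H(1-h/4)\le C\Gamma$. Since $G$ is nondecreasing,
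$$
G(1-h/2)\le C\Gamma. \tag{25}
$$

Apply Lemma 1 in reversed time to the window $[1-h,1]$. It gives a function $\hat f$ and a defect
$$
\hat e^Y=-\dot Y+2\nu\nabla\log\hat f(Y)-\nu\nabla\log\rho^Y(Y),
$$
with energy $\hat{\mathcal D}$, such that $\hat e^X=0$ on $[1-h,1]$. Let $p_t$ be the probability density proportional to $f_t\hat f_t$.

For $t\in(1-h,1)$, add (7) to its time reversal and subtract the equalities for $X$. For every admissible $Y$, this gives
$$
\begin{aligned}
\mathcal A^U(Y)-\mathcal A^U(X)\ \ge\ &\mathcal D_{[0,t]}(Y)+\hat{\mathcal D}_{[t,1]}(Y)+2\nu\,\mathrm{KL}(\rho^Y_t|p_t)\\
&-G(t)-2\nu\,\mathrm{KL}(\rho_t|p_t).
\end{aligned}\tag{26}
$$

On this interval, $e=e+\hat e^X=-2\nu\nabla\log(\rho_t/p_t)(X_t)$. For $t\le1-h/2$, (K1) gives $|\log p_t|\le C$. The logarithmic Sobolev inequality on $\mathbb T$ is stable under bounded perturbations of the log-density [13]. So for almost every such $t$,
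$$
\mathrm{KL}(\rho_t|p_t)\le C\,I(\rho_t|p_t)\le C\|e_t\|^2 .
$$
Drop the three nonnegative terms in (26), average over $t\in(1-h,1-h/2)$, and use (25). This proves (2).

If $F$ is convex, then $\mathcal A(Y)-\mathcal A(X)\ge\mathcal A^U(Y)-\mathcal A^U(X)$, which gives (3). ∎

*Proof of Theorem 2.* For $n\ge1$, the path $X^{(n)}$ is end-optimal. By (3), the next path step removes at least a fraction $1/C_*$ of $\mathcal A(X^{(n)})-\mathcal A_*$. Neither step increases the action. This proves the first claim.

For the second, let $X$ be a global minimizer with marginals $\rho^*$. Apply Lemma 1 with $h=1$ in both time directions. Then $e^X=\hat e^X=0$ on $(0,1)$, so $p_t=\rho^*_t$ and $v^*=\nu\nabla\log(\hat f/f)$. Inequality (26) now holds for every $t\in(0,1)$. With convexity, it gives
$$
\mathcal A(Y)-\mathcal A_*\ge\mathcal D_{[0,t]}(Y)+\hat{\mathcal D}_{[t,1]}(Y)+\sigma^2\,\mathrm{KL}(\rho^Y_t|\rho^*_t).
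$$
This proves the entropy bound. Letting $t\to1$ and $t\to0$ bounds both $\mathcal D_{[0,1]}(Y)$ and $\hat{\mathcal D}_{[0,1]}(Y)$ by $\mathcal A(Y)-\mathcal A_*$. Since $\dot Y-v^*(Y)=\frac12(e^Y-\hat e^Y)$, the velocity bound follows. ∎
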